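# FORECASTING A SELECTIVE CLASSIFIER ENSEMBLE FROM A FEW MEMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging several selective classifiers usually lowers the risk-coverage curve, but the gain is seen only after all the members have been trained. We determine how far in advance it can be known. Suppose that $m$ members are evaluated on $n$ labeled samples, and that $\rho$ bounds the variance of population test statistics across training seeds. For a fixed number of classes and a small fixed error, we prove that the whole risk-coverage curve of the $M$-member ensemble can be forecast up to

$$M\asymp H:=m\cdot\min\{m,\ 1+\log n,\ 1+\log(1/\rho)\},$$

and that no method can go further. The result needs no margin, density or calibration assumption, and it covers averaged probabilities as well as averaged confidence scores. For outputs of finite precision, the optimal error is $\exp(-\Theta(H/M))$ up to a polylogarithmic factor. The proof rests on a fact about sums: the distribution function of a sum of $M$ i.i.d. vectors has a nearly unbiased estimator that uses only $O(\sqrt M)$ of them, uniformly over all distributions. We also show that with polynomially many classes, almost all of the quadratic gain is lost.

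## 1 INTRODUCTION

A selective classifier answers only when its confidence exceeds a threshold. It is judged by its risk-coverage curve, which plots the error rate on the answered inputs against the fraction answered (Geifman & El-Yaniv, 2017). Averaging independently randomized models is one of the most reliable ways to lower this curve (Lakshminarayanan et al., 2017). It is also expensive, so one would like to know the gain before paying for it.

The manuscript *Selective Classifier Ensemble* (henceforth SCE; see also Ding et al., 2023) proves, under three distributional assumptions, that the ensemble beats a single model at all sufficiently small coverages. Its Appendix G then asks for the actual range of coverage, to be computed from a much smaller ensemble without training the full one. The answer given there depends on a bound for the joint density of all $M$ members' outputs. As SCE notes, estimating that bound would require the full ensemble.

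This paper studies the underlying question: *what does a small ensemble reveal about the risk-coverage curve of a large one?* For squared loss, two members identify the bias and the variance, and hence the expected loss at every ensemble size. Selective risk has no such formula. It depends on where an average falls relative to a threshold, and the members' outputs may have atoms, rare outliers, and fluctuations on any scale. Our contributions are the following.

- We determine, up to constant factors, the largest ensemble whose curve can be forecast. With enough test data and small enough seed variance, $m$ members reveal the curves of ensembles of order $m^2$ members, and no more.
- For outputs of finite precision, we determine the order of the optimal error exponent inside this range.
- We show that the number of classes matters. With polynomially many classes, nearly all $M$ members, on a logarithmic scale, may be needed.

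## 2 PROBLEM FORMULATION OF ENSEMBLE FORECASTING

Let $(X,Y)$ be a test sample with $Y\in\{1,\dots,K\}$, $K\ge2$. On input $x$, a member outputs a probability vector $\hat{\boldsymbol\pi}(x)$ and possibly an explicit confidence score $\hat\kappa(x)\in[0,1]$. The output depends on the member's *seed*, which is shared by all inputs. It may also depend on private randomness drawn afresh for each evaluation, as in dropout.

The ensemble of $M$ members averages the probability vectors and predicts the class with the largest average, taking the smallest index in a tie. Its confidence $\kappa_M$ is either that largest average (the *softmax response*) or the average of the explicit scores. All results cover both choices. Let $Err$ be the event that the prediction is wrong, and put

$$u(\tau)=\Pr(\kappa_M>\tau),\qquad e(\tau)=\Pr(\kappa_M>\tau,\ Err).$$

These probabilities are over the test sample and the members. If confidence exactly $\tau$ is accepted with probability $\lambda$, the coverage and the error mass are

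$$(u,e)(\tau,\lambda)=(1-\lambda)\,(u,e)(\tau)+\lambda\,(u,e)(\tau^-),\qquad \tau,\lambda\in[0,1]. \tag{1}$$

The *selective risk* $R_M(\phi)$ at coverage $\phi\in(0,1]$ is $e/u$ at any point where $u=\phi$.

A *forecaster* sees the labels of $n$ independent test samples and the outputs of $m\le M$ members on them. It returns a curve $\hat R$. We study the minimax error

$$\mathcal E=\inf_{\hat R}\ \sup\ \mathbb E\sup_{0<\phi\le1}\phi\,|\hat R(\phi)-R_M(\phi)|,$$

where the outer supremum is over all data distributions and all members that satisfy the assumptions of Section 5.1. We write $\mathcal E_b$ when all outputs are restricted to multiples of $2^{-b}$, with $b\ge1$. The weight $\phi$ discounts coverages at which hardly any sample is accepted. An error of $\varepsilon$ in this metric gives an error of at most $\varepsilon(1+\log(1/\varepsilon))$ in the area under the curve.

Throughout, $C$ and $c$ denote positive universal constants whose values may change.

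## 3 RELATED WORK

### 3.1 ENSEMBLES AND THEIR SIZE

SCE and Ding et al. (2023) compare the ensemble with one member at small coverage. Theisen et al. (2023) give a condition under which majority voting does not hurt at full coverage. Mattei & Garreau (2025) prove eventual monotonicity of the classification error under regularity conditions. Cannings & Samworth (2017) and Lopes (2019) give large-$M$ expansions and bootstrap methods for voting ensembles under smoothness assumptions. Zhang & Amini (2026) study test-time ensembling under a margin condition, and Lobacheva et al. (2020) fit empirical power laws. Our bounds are non-asymptotic and uniform over all output distributions.

### 3.2 EXTRAPOLATION FROM SMALL SAMPLES

The closest results concern populations of coins. From $m$ tosses of each of $n$ independent coins, the distribution of biases can be learned with Wasserstein error of order $\max\{1/m,\,1/\sqrt{m\log n}\}$, for $m$ up to a small power of $n$ (Tian et al., 2017; Vinayak et al., 2019). The accuracy of a majority of $M$ votes is $O(\sqrt M)$-Lipschitz in the bias. These results therefore already reach $M\asymp H$ for binary hard votes that are independent across inputs.

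That argument does not extend to averaged probabilities. Each input then carries an arbitrary distribution instead of one bias, and the accuracy is not Wasserstein-continuous in this distribution. We show that the same range is attainable nevertheless, and that the error decays exponentially in $H/M$. A similar logarithmic gain appears in the unseen species problem (Orlitsky et al., 2016). Our lower bound uses the moment-matching method of Lepski et al. (1999).

### 3.3 POLYNOMIAL APPROXIMATION

The monomial $x^M$ can be approximated on $[-1,1]$ with degree $O(\sqrt M)$ (Newman & Rivlin, 1976). Proposition 1 is an analogue for the convolution power $F^{*M}$.

Our polynomials are built from ideas in quantum query algorithms, a connection due to Beals et al. (2001); see also Sherstov (2018). Lemma 4 restates the mean estimator of Kothari & O'Donnell (2023) in terms of polynomials. We also use the polynomials behind amplitude estimation and amplification (Brassard et al., 2002), and Kolmogorov's (1956) splitting of a distribution into a bulk and rare outliers. No quantum computation is needed, either by the forecaster or in the proofs.

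## 4 METHOD

**Reduction to sums.** For a class $k$, let $V_k\in[-1,1]^K$ list a member's differences $\hat\pi^k-\hat\pi^j$ for $j\ne k$, followed by $\hat\pi^k$ (or by $\hat\kappa$, for an explicit score). Let $F_{x,k}$ be its law on input $x$. An *orthant* is a product of upper half-lines, each open or closed. The ensemble predicts $k$ with confidence above $\tau$ exactly when the sum of its $M$ vectors $V_k$ lies in a certain orthant $O_{k,\tau}$. Hence

$$e(\tau)=\mathbb E\sum_{k=1}^K\mathbb I\{Y\ne k\}\,F_{X,k}^{*M}(O_{k,\tau}), \tag{2}$$

and $u(\tau)$ is the same expression without the indicator.

**Polynomials and probes.** A *polynomial of degree $T$* is a map $Q(F)=\int h\,dF^{\otimes T}$ on probability laws, with $h$ bounded and measurable. Thus $h$ estimates $Q(F)$ without bias from $T$ draws.

A *probe of degree $T$* is a map of the same form in which $h$ is a signed kernel of bounded total variation and $Q(F)$ is a probability law for every $F$. We call a draw from $Q(F)$ the *output* of the probe. This is only a way of describing the law. Since $h$ is signed, $T$ draws from $F$ need not suffice to sample it.

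In both cases we may take $h$ symmetric. Let $F_S$ be the empirical law of $(x_i)_{i\in S}$. Inclusion-exclusion gives the polarization identity

$$h(x_1,\dots,x_T)=\frac1{T!}\sum_{\emptyset\ne S\subseteq\{1,\dots,T\}}(-1)^{T-|S|}\,|S|^T\,Q(F_S). \tag{3}$$

The absolute values of its coefficients sum to at most $2^TT^T/T!\le(2e)^T$.

**The forecaster.** We group the observed members into $T$ batches and treat each batch sum as one draw. We replace the convolution power in (2) by an approximation of degree $T$, evaluate its kernel (3) on each test sample, and average. This gives estimates $\hat u$ and $\hat e$, which we extend as in (1). Finally, we choose $(\tau,\lambda)$ to minimize $|\hat u(\tau,\lambda)-\phi|$ and report $\hat e(\tau,\lambda)/\phi$, clipped to $[0,1]$.

## 5 THEORETICAL ANALYSIS OF ENSEMBLE FORECASTING

### 5.1 ASSUMPTIONS

**Assumption 1.** The members are i.i.d. and independent of the test samples.

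This is the definition of a randomization-based ensemble, conditional on its training set.

**Assumption 2.** For every measurable function $g$ of $Y$ and the outputs of the $m$ observed members on $X$, with $|g|\le1$,

$$\operatorname{Var}\big(\mathbb E[g\mid\text{seeds}]\big)\le\rho .$$

Assumption 2 always holds with $\rho=1$. It holds with $\rho=0$ when all randomness is private. For independently trained networks, $\rho$ measures how reproducible population statistics are across seeds. Jordan (2024) finds this variance to be very small for one such statistic, the accuracy. We set

$$N=\min\{n,1/\rho\},\qquad \Lambda=\min\{m,1+\log N\},\qquad H=m\Lambda .$$

### 5.2 ANALYSIS RESULTS

Fitting a curve to the accuracies of smaller ensembles cannot work in general. Suppose that a binary member's margin for the true class is $\gamma>0$ with probability $1-1/m$, and $-L\gamma$ otherwise. The choices $L=m$ and $L=2m$ give the same accuracy at every size up to $m$. At size $2m$ their accuracies differ by the probability of exactly one outlier, which tends to $2e^{-2}\approx0.27$.

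A forecaster must therefore use the outputs themselves. Our intuition is that a sum of $M$ terms consists of a few outliers and a nearly Gaussian bulk. Degree $\sqrt M$ is enough to resolve events of probability $1/M$, and to locate a mean within $1/\sqrt M$ standard deviations. These are the two resolutions that the sum requires.

**Proposition 1.** *Let $M,T\ge1$ be integers.*

*(a) There is a probe $Q$ of degree $T$ such that, for every law $F$ on $\mathbb R^K$ and every orthant $O$,*

$$|Q(F)(O)-F^{*M}(O)|\le CK^3(M/T^2)^c .$$

*(b) There is a polynomial $Q$ of degree $T$ such that, for every law $F$ on the complex unit circle,*

$$\Big|Q(F)-\Big(\int z\,dF\Big)^M\Big|\le C\exp(-cT^2/M).$$

Part (a) includes $K=1$. With de Finetti's theorem, it shows that if two infinite exchangeable real sequences have the same $m$-dimensional marginals, then their $M$-th partial sums are within $C(M/m^2)^c$ in Kolmogorov distance.

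The price of degree $T$ is the factor $(2e)^T$ in (3), which limits $T$ to order $\log N$. Batching spends the remaining members without raising the degree. This leads to the main result.

**Theorem 2.** *Let $K\ge2$, $n\ge1$, $\rho\in[0,1]$ and $M\ge m\ge1$.*

*(a) For arbitrary real outputs, $\ \mathcal E\le CK^4(M/H)^c$.*

*(b) For outputs with $b$ bits, $\ \mathcal E_b\le\big(C(b+\log M)\big)^K\exp(-cH/M)$.*

*(c) If $M\ge Cm$, then $\ \mathcal E\ge\mathcal E_b\ge c\exp(-CH/M)$. This holds already for binary hard votes at full coverage.*

By (a) and (c), for fixed $K$ and a small fixed error, the curve can be forecast up to $M\asymp H$ and no further. By (b) and (c), $\log(1/\mathcal E_b)\asymp H/M$ whenever $M\ge Cm$ and $H/M\ge CK\log(2+b+\log M)$.

The curve of a single member can be estimated directly from the same data. Theorem 2 therefore gives the advantage of the untrained ensemble at every coverage, up to the stated error, without the assumptions or the density bound used in SCE.

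Some dependence on $K$ is unavoidable.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $A$ with the following property. For all sufficiently large $M$ there is $K\le M^A$ such that $\mathcal E\ge1/4$ whenever $m\le M^{1-\delta}$, for every $n$ and $\rho$.*

The proofs are in Appendices A and B.

## 6 DISCUSSION

The results describe what is statistically possible. The constants are large, we have not optimized computation, and we report no experiments. The target is the curve averaged over seeds, and the forecaster needs a bound on $\rho$ to choose its degree. Theorem 2(c) shows that when $\rho$ is constant, no amount of test data extends the range beyond $M=O(m)$.

Two questions remain open. One is whether the exponential rate holds without the factor involving the precision $b$. The other is the exact dependence on $K$ between the regimes of Theorems 2 and 3.

## 7 CONCLUSION

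With a fixed number of classes, $m$ members reveal the whole risk-coverage curve of an ensemble that is larger by a factor of order $\min\{m,1+\log n,1+\log(1/\rho)\}$. This holds for arbitrary output distributions, and the factor cannot be improved.

## A PROOFS

We first build a probe that estimates a mean (Lemma 4). It gives both parts of Proposition 1 in Section A.1. Section A.2 derives the upper bounds of Theorem 2 and then proves the lower bound.

### A.1 PROOF OF PROPOSITION 1

Write $Fg=\int g\,dF$. We use four rules.

1. A draw from $F$ is a probe of degree one. Randomized processing of an output does not increase the degree.
2. If one probe is followed by another, chosen measurably from the first output $\omega$, the degrees add. The joint kernel is $h_1(x,d\omega)\,h_2(x',\omega,\cdot)$, which is bounded by (3).
3. A probe of degree $T$ for the law of a function of $j$ independent draws is a probe of degree $jT$ for $F$.
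4. Let $\xi\in[-\pi,\pi]$ have the Fejér density of order $t$,
$$\frac1{2\pi}\sum_{|j|<t}\Big(1-\frac{|j|}t\Big)e^{ij\xi}=\frac{\sin^2(t\xi/2)}{2\pi t\sin^2(\xi/2)}.$$
Then $\Pr(|\xi|>a)\le\pi/(ta)$. Suppose that $\theta$ is an independent angle and that $\mathbb Ee^{ij\theta}$ is a polynomial of degree $D$ in $F$ for all $|j|<t$. The Fourier series of the density of $\theta+\xi$ modulo $2\pi$ shows that this angle is a probe of degree $D$.

**Lemma 4.** *Let $g$ take values in a known interval of length $w$, with mean $\mu$ and variance $\sigma^2$ under $F$. For $\eta\in(0,1]$ and $\beta\in(0,1/2]$, there is a probe of degree at most $C\eta^{-1}\log(1/\beta)$ whose output satisfies*

$$|\hat\mu-\mu|\le\eta(\sigma+\eta w)$$

*with probability at least $1-\beta$.*

#### A.1.1 PROOF OF LEMMA 4

We may assume $w>0$. It is enough to succeed with probability $3/4$, since the median of $r$ repetitions then fails with probability at most $e^{-r/8}$.

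*The scale.* Write $\sigma/w=\sin\alpha$ with $\alpha\in[0,\pi/2]$, and let $\theta=\pm2\alpha$ with a uniform sign. Then $\mathbb Ee^{ij\theta}=\cos2j\alpha$ is a Chebyshev polynomial in $1-2\sigma^2/w^2$, so it has degree $2|j|$ in $F$. Apply rule 4 with $t=\lceil32/\eta\rceil$. With probability at least $0.95$,

$$s:=w\big(|\sin((\theta+\xi)/2)|+\eta\big)\in[\sigma,\ \sigma+2\eta w].$$

Assume that this holds.

*Halving the error.* Suppose that $|a-\mu|\le\Delta\le4s$. Put $y=(g-a)/(100s)$, so that $Fy^2\le17\cdot10^{-4}$. On complex $L^2(F)$, let $U$ be multiplication by $(1+iy)/(1-iy)$ followed by the reflection $f\mapsto2Ff-f$. This operator is unitary, and $v=1-iy$ satisfies

$$Uv-v=2i\,Fy. \tag{4}$$

Let $\nu$ be the spectral measure of $U$ for the constant function $1$. The closed span of the $U^j1$, $j\in\mathbb Z$, is isometric to $L^2(\nu)$, with $1$ mapped to $1$ and $U$ acting as multiplication by $e^{i\theta}$. The projection onto this span commutes with $U$. The projection $\tilde v$ of $v$ therefore satisfies

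$$(e^{i\theta}-1)\,\tilde v(\theta)=2i\,Fy,\qquad \int|\tilde v-1|^2\,d\nu\le Fy^2 .$$

With $\nu$-probability at least $0.95$ we have $|\tilde v-1|\le1/5$. In that case $\frac12\sin\theta=Fy\cdot\operatorname{Re}(1/\tilde v)$ is within $|Fy|/4$ of $Fy$.

For $j\ge0$, the moment $\int e^{ij\theta}d\nu=F(U^j1)$ expands into products of at most $j+1$ integrals of bounded functions. Negative $j$ follow by conjugation. Thus rule 4 applies. With $t=\lceil10^4s/\Delta\rceil$, the update

$$a'=a+50s\sin(\theta+\xi)$$

is a probe of degree $t$. With probability at least $0.88$, it satisfies

$$|a'-\mu|\le\Delta/4+50s|\xi|\le\Delta/2 .$$

*Iteration.* Start from one draw of $g$, which is within $4s$ of $\mu$ with probability at least $15/16$. Halve the error $J=\lceil\log_2(8/\eta)\rceil$ times. At stage $j=0,\dots,J-1$, take the median of $O(J-j)$ repetitions, so that the stage fails with probability at most $0.05\cdot2^{j-J}$.

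The total degree is $O\big(\sum_j(J-j)2^j\big)=O(1/\eta)$. The total failure probability is below $1/4$. The final error is at most $\eta s/2\le\eta(\sigma+\eta w)$. $\square$

#### A.1.2 PROOF OF PART (a)

For $0<\delta\le1/(10K)$, we construct a probe of degree at most $\delta^{-C_0}\sqrt M$ and error at most $CK^3\delta^{1/4}$, where $C_0$ is universal. The claim follows by taking $\delta=(\sqrt M/T)^{1/C_0}$. If this value exceeds $1/(10K)$, the claimed bound is trivial.

When $M\le\delta^{-13}$, we simply add $M$ draws. Assume from now on that $M>\delta^{-13}$. If any step below cannot be carried out, the probe outputs zero.

For $p=\sin^2\alpha$, put

$$r_t(p)=\frac{\sin^2t\alpha}{t^2\sin^2\alpha}.$$

This is a polynomial in $p$ of degree $t-1$. It satisfies $r_t(0)=1$ and $0\le r_t(p)\le\min\{1,1/(t^2p)\}$. Also, $r_t(p)\ge4/\pi^2$ for $p\le t^{-2}$.

*Step 1: a box containing the bulk.* Let $t=\lceil\delta^2\sqrt M\rceil$, and let $P$ have density proportional to $r_t^2$ on $[0,1]$. This density is at most $Ct^2\min\{1,(t^2p)^{-2}\}$. Hence, with probability at least $1-C\delta$,

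$$\delta^{-2}/M\le P\le\delta^{-5}/M. \tag{5}$$

Let $F_i$ be the $i$-th marginal distribution function. The density of $P$ is a signed combination of the densities $jp^{j-1}$ with $j<2t$. The quantile function $F_i^{-1}$ maps each of these to the law of the maximum of $j$ draws. Therefore $F_i^{-1}(P)$ is a probe of degree $2t$, and so is $F_i^{-1}(1-P)$.

Use independent copies to obtain a lower quantile $a_i^-$ and an upper quantile $a_i^+$ for each coordinate. Except with probability $CK\delta$, all their levels satisfy (5). Fix such an outcome. Define

$$B=\prod_i[a_i^-,a_i^+],\qquad w_i=a_i^+-a_i^-,\qquad q=F(B^c)\le\delta^{-6}/M .$$

Let $\bar Z$ denote $Z\sim F$ clipped coordinatewise to $B$, and put $s_i^2=M\operatorname{Var}\bar Z_i$. Each endpoint carries mass at least $\delta^{-2}/M$ under the law of $\bar Z_i$. One endpoint is at distance at least $w_i/2$ from the mean, so

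$$w_i\le2\delta s_i. \tag{6}$$

Let $S\sim F^{*M}$, and let $Z'$ be an independent copy of $Z$. Esseen's (1968) inequality states that any interval of length $\ell$ contains $S_i$ with probability at most

$$C\ell\,\big(M\,\mathbb E\min\{(Z_i-Z_i')^2,\ell^2\}\big)^{-1/2}.$$

For $\ell\ge w_i$, the minimum is at least $(\bar Z_i-\bar Z_i')^2$. With $\lambda=\delta^{1/4}$, this gives

$$\sup_a\Pr(|S_i-a|\le\lambda s_i)\le C\lambda\qquad\text{whenever }w_i>0. \tag{7}$$

*Step 2: the parameters of the bulk.* Let $G$ be the law of the vector that equals $Z$ if $Z\in B$ and $\bar Z'$ otherwise. It is a function of two draws, so rule 3 applies to it. Its total variation distance from $F(\cdot\mid B)$ is at most $q^2$. As a measure, it is at most twice the law of $\bar Z$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $G$, and put $v_i^2=\Sigma_{ii}+w_i^2/M$. Then $Mv_i^2\le3s_i^2$.

Apply Lemma 4 with $\eta=\delta^4/\sqrt M$ and $\beta=\delta$ to estimate $q$, each $\mu_i$, and each $\Sigma_{ij}$ with $i\le j$. For $\Sigma_{ij}$, use the function $(W_i-W_i')(W_j-W_j')/2$ of two independent draws from $G$. Its range has length at most $w_iw_j$, and its standard deviation is at most $w_j\sqrt{\Sigma_{ii}}$. Except with probability $CK^2\delta$, we obtain $\hat q\in[0,1]$, $\hat\mu$ and a symmetric $\hat\Sigma$ with

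$$|\hat q-q|\le2\delta/M,\qquad|\hat\mu_i-\mu_i|\le\delta s_i/M,\qquad|\hat\Sigma_{ij}-\Sigma_{ij}|\le2\delta^4v_iv_j .$$

These estimates are exact in coordinates with $w_i=0$. Put

$$\tilde\Sigma=\hat\Sigma+\delta\operatorname{diag}(\hat\Sigma_{ii}+w_i^2/M).$$

After the other coordinates are divided by $v_i$, the matrix $\hat\Sigma-\Sigma$ has norm at most $2K\delta^4$, while the added diagonal is at least $\delta/2$. Thus $\tilde\Sigma$ is positive semidefinite. Moreover, $|\tilde\Sigma_{ij}-\Sigma_{ij}|\le6\delta s_is_j/M$.

*Step 3: the outliers.* Let $t'=\lceil\sqrt{M/\delta}\rceil$. Since $(1-r_{t'}(q))/q$ is a polynomial in $q$, the measure

$$\frac{1-r_{t'}(q)}q\,\mathbb I_{B^c}\,dF$$

defines a probe of degree $t'$. It reports failure with probability $r_{t'}(q)$, and otherwise outputs a draw from $F(\cdot\mid B^c)$.

Draw $\hat J\sim\mathrm{Bin}(M,\hat q)$. If $\hat J\le\delta^{-7}$, run this probe $\hat J$ times. The final output $\hat S$ is the sum of the results plus an independent Gaussian vector with mean $(M-\hat J)\hat\mu$ and covariance $(M-\hat J)\tilde\Sigma$. The total degree is at most $\delta^{-C_0}\sqrt M$.

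*Step 4: comparison.* The true sum $S$ consists of $J\sim\mathrm{Bin}(M,q)$ outliers and $M-J$ draws from $F(\cdot\mid B)$. We couple the two constructions, with the following losses.

- The counts $J$ and $\hat J$ differ with probability at most $2\delta$.
- The count $J$ exceeds $\delta^{-7}$ with probability at most $\delta$.
- One of the $J$ outlier probes fails with probability at most $Mq\,r_{t'}(q)\le\delta$.
- Replacing $F(\cdot\mid B)$ by $G$ costs at most $Mq^2\le\delta$.

It remains to compare the bulk sums for a common $J$ and common outliers. They agree in coordinates with $w_i=0$. Divide each other coordinate by $s_i$. In these coordinates, replace the indicators defining $O$ by smooth upper and lower approximations with transition width $\lambda$. This gives $\psi_-\le\mathbb I_O\le\psi_+$, whose partial derivatives of order $j\le3$ are bounded by $C\lambda^{-j}$.

By (6), each centered and rescaled coordinate of a draw from $G$ has third absolute moment at most $4\delta/M$. For the matching Gaussian, this moment is at most $CM^{-3/2}\le C\delta/M$. Lindeberg's replacement argument therefore changes $\mathbb E\psi_\pm$ by at most $CK^3\delta\lambda^{-3}$ when all bulk terms are made Gaussian.

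Replacing $(\mu,\Sigma)$ by $(\hat\mu,\tilde\Sigma)$ changes each entry of the rescaled mean and covariance of the sum by at most $6\delta$. By Gaussian interpolation, this costs at most $CK^2\delta\lambda^{-2}$. Finally, (7) gives $\mathbb E(\psi_+-\psi_-)(S)\le CK\lambda$. All the errors together are at most $CK^3\delta^{1/4}$. $\square$

#### A.1.3 PROOF OF PART (b)

Let $\zeta=\int z\,dF$. If $T\ge M$, then $\zeta^M$ itself has degree $T$. Otherwise, it suffices to obtain error $2e^{-L}$ with degree $C\sqrt{LM}$ for each integer $1\le L\le M/2$. We then take $L=\lfloor cT^2/M\rfloor$, and use $Q=0$ if this is zero.

We first locate $\zeta$ by comparing estimates at several resolutions, in the manner of Lepski's method. We then expand $z^M$ around the location found. Put

$$\eta_j=\frac{2^j}{200}\sqrt{\frac LM},\qquad d_j(z)=\eta_j\big(\sqrt{1-|z|^2}+\eta_j\big),$$

and let $J$ be the first index with $\eta_J\ge1$.

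The variance of $z$ is $1-|\zeta|^2$. For $0\le j<J$, Lemma 4 applied to the real and imaginary parts gives $\hat\zeta_j$ with

$$\Pr\big(|\hat\zeta_j-\zeta|>d_j(\zeta)\big)\le16^{-(j+1)L}.$$

Set $\hat\zeta_J=0$. The total degree is $O\big(\sum_j(j+1)L/\eta_j\big)=O(\sqrt{LM})$.

Call a point $z$ of the closed unit disk *$j$-consistent* if $|z-\hat\zeta_i|\le d_i(z)$ for all $j\le i\le J$. Every point is $J$-consistent. Let $\psi$ be a $j$-consistent point for the least possible $j$, chosen lexicographically. Define

$$Q(F)=\mathbb E\sum_{i<L}\binom Mi\psi^{M-i}(\zeta-\psi)^i .$$

This is a polynomial of degree $O(\sqrt{LM})+L=O(\sqrt{LM})$.

Let $j^*$ be the least index for which $\zeta$ is consistent. Then $\Pr(j^*=j)\le16^{-jL}$. On this event $\psi$ is also $j$-consistent. Write $\Delta=|\zeta-\psi|$ and $x=1-\max\{|\zeta|,|\psi|\}$. We have

$$\Delta\le d_j(\zeta)+d_j(\psi)\le2\eta_j\big(\sqrt{2(x+\Delta)}+\eta_j\big).$$

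Using $2\sqrt2\,\eta_j\sqrt\Delta\le\Delta/2+4\eta_j^2$, we get $\Delta\le6\eta_j\sqrt x+12\eta_j^2$.

Put $y=xM/L$. Since $\sqrt y\,e^{-y/2}\le1$, the Taylor remainder is at most

$$\binom ML\Delta^L(1-x)^{M-L}\le\Big(\frac{eM\Delta}L\,e^{-y/2}\Big)^L\le\Big(\frac{18e\,4^j}{200}\Big)^L\le4^{jL}e^{-L}.$$

Therefore $|Q(F)-\zeta^M|\le e^{-L}\sum_{j\ge0}4^{-jL}\le2e^{-L}$. $\square$

### A.2 PROOF OF THEOREM 2

#### A.2.1 THE UPPER BOUNDS

**Lemma 5.** *If $\hat u$ and $\hat e$ are right-continuous, of bounded variation, and uniformly within $\varepsilon$ of $u$ and $e$, then the forecast of Section 4 satisfies $\phi\,|\hat R(\phi)-R_M(\phi)|\le3\varepsilon$ for every $\phi$.*

*Proof.* The error bound extends to all pairs $(\tau,\lambda)$ in (1). The values of $\hat u(\tau,\lambda)$ form a compact set, so a minimizing pair exists. Some pair has $u=\phi$. The selected pair therefore has $|\hat u-\phi|\le\varepsilon$, and so $|u-\phi|\le2\varepsilon$.

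Along the path (1), $e$ is a 1-Lipschitz function of $u$. At the selected pair, $e$ is thus within $2\varepsilon$ of $\phi R_M(\phi)$, and $\hat e$ is within $3\varepsilon$. $\square$

If $\Lambda<20$, then $H/M<20$ and both upper bounds are trivial. Otherwise set

$$T=\lfloor\Lambda/20\rfloor,\qquad \ell=\lfloor m/(T+1)\rfloor,\qquad M=\ell M'+r,\quad0\le r<\ell .$$

The observed members supply $T$ batches of size $\ell$ and $r$ further members. Since $\ell\ge m/(4T)$ and $1/n+\rho\le2e^{1-\Lambda}$,

$$\frac{T^2}{M'}\ge\frac H{160M},\qquad (2e)^T(1/n+\rho)^{1/3}\le Ce^{-\Lambda/5}. \tag{8}$$

Given the seeds, the test observations are i.i.d. By Assumption 2, the test average $\bar g$ of a real statistic bounded by $W$ satisfies

$$\operatorname{Var}\bar g\le W^2(1/n+\rho). \tag{9}$$

**Proof of (a).** For each test sample and class $k$, evaluate the kernel of Proposition 1(a), with parameters $(M',T)$, on the batch sums of $V_k$. Translate the resulting signed measure by the sum of the $r$ further vectors, and call it $h_k$. Set

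$$\hat e(\tau)=\text{the test average of }\ \sum_k\mathbb I\{Y\ne k\}\,h_k(O_{k,\tau}),$$

and define $\hat u$ in the same way without the indicator. Translates of orthants are orthants. By (2) and (8), both biases are at most $CK^4(M/H)^c$, uniformly in $\tau$.

By (3), each statistic is the difference of two nonnegative nonincreasing functions of $\tau$, each bounded by $W=K(2e)^T$. For either function and any integer $D\ge1$, its mean can be bracketed within $W/D$ using $O(D)$ thresholds and left limits. By monotonicity and (9), the expected uniform deviation is at most

$$W/D+CW\sqrt{D(1/n+\rho)}.$$

Take $D=\lceil(1/n+\rho)^{-1/3}\rceil$. By (8), this bound is at most $CKe^{-\Lambda/5}$. Since $1/\Lambda\le M/H$, it is at most $CK(M/H)^c$. Lemma 5 completes the proof. $\square$

**Proof of (b).** The vector $2^bV_k$ has integer coordinates. Let $D=2^{b+1}M+1$. The sum of $M$ such vectors is determined by its residue in $\mathbb Z_D^K$, and an orthant corresponds to a product of intervals.

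The Fourier coefficient of an interval in $\mathbb Z_D$ has modulus at most $1$ at frequency zero, and at most $1/(2|j|)$ at frequency $0<|j|<D/2$. Consequently,

$$F^{*M}(O)=\sum_\chi a_O(\chi)\,(F\chi)^M,\qquad \sum_\chi\sup_O|a_O(\chi)|\le(2+\log D)^K, \tag{10}$$

where $\chi$ ranges over the characters of $\mathbb Z_D^K$.

For each $\chi$, evaluate the kernel of Proposition 1(b), with parameters $(M',T)$, on the values of $\chi$ at the batch sums. Multiply by the value of $\chi$ at the sum of the $r$ further vectors. By (3) and (8), this statistic is bounded by $C(2e)^T$ and estimates $(F\chi)^M$ with bias at most $Ce^{-cH/M}$.

Substitute these statistics into (10) and (2), average over the test samples, and take real parts. By (8) and (9), for each class and character the expected absolute error of the average is at most

$$Ce^{-cH/M}+Ce^{-\Lambda/5}\le Ce^{-cH/M}.$$

The coefficient bound in (10) does not depend on $\tau$. The expected uniform errors of $\hat u$ and $\hat e$ are therefore at most $CK(2+\log D)^Ke^{-cH/M}$. Lemma 5 completes the proof. $\square$

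#### A.2.2 THE LOWER BOUND

Let $Y=1$ always. On an input with *bias* $x\in[-1,1]$, a member votes for class 1 with probability $(1+x)/2$, and for class 2 otherwise. The ensemble's accuracy on this input is

$$g(x)=\Pr\big(\mathrm{Bin}(M,(1+x)/2)\ge M/2\big).$$

Set

$$L=\min\{m,\lceil\log_2(20N)\rceil\}\le C\Lambda,\qquad h=\sqrt{\frac L{16m}},\qquad t=4+72^2\,\frac{Lm}M .$$

Since $t\le4+CH/M$, it suffices to prove a lower bound of $ce^{-t}$.

**Lemma 6.** *If $M\ge Cm$, no polynomial in $x$ of degree at most $L$ approximates $g$ within $e^{-t}$ on $[-h,h]$.*

*Proof.* Suppose that $P$ does. Put $a=2/\sqrt M$ and $z=3\sqrt{t/M}$. For $M\ge Cm$ we have $a\le z\le h/4$. Hoeffding's inequality gives

$$|g(x)-\mathbb I\{x>0\}|\le e^{-Mx^2/2}.$$

Hence $P(x+a)-P(x-a)$ is at least $1-2e^{-2}-2e^{-4}>0.69$ at $x=0$. Its absolute value is at most $3e^{-t}$ for $z\le|x|\le h/2$.

Its even part obeys the same bounds and is a polynomial of degree at most $L/2$ in $x^2$. The extremal growth property of Chebyshev polynomials on $[z^2,h^2/4]$ gives

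$$0.69\le3e^{-t}\Big(\frac{h/2+z}{h/2-z}\Big)^{L/2}\le3\exp\Big(-t+\frac{3Lz}h\Big).$$

Now $3Lz/h=36\sqrt{tLm/M}\le t/2$. The right side is thus at most $3e^{-2}<0.41$, a contradiction. $\square$

**Proof of (c).** By Lemma 6 and Hahn-Banach duality, there are probability laws $\mu_0,\mu_1$ on $[-h,h]$ with the same first $L$ moments and

$$\int g\,d\mu_1-\int g\,d\mu_0\ge2e^{-t}.$$

Let $P_i$ be the law of $m$ votes when the bias is drawn from $\mu_i$. Encode the votes as $v_j=\pm1$. Given the bias $x$, their density with respect to the uniform law is $\prod_j(1+xv_j)$. By Parseval's identity, the squared $L^2$ distance between the densities of $P_0$ and $P_1$ is at most

$$4\sum_{L<j\le m}\binom mjh^{2j}\le4\sum_{L<j\le m}4^{-j}.$$

Their total variation distance is therefore zero if $L=m$, and at most $2^{-L}$ otherwise. In both cases, up to $2N$ independent copies have total variation distance at most $1/10$. From such data, every estimator of $\int g\,d\mu_i$ has expected error at least $0.9e^{-t}$ for some $i$.

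*Case $n\le1/\rho$.* Let the bias of the input have law $\mu_i$, and let all votes use private randomness. The seed variance is zero, and the data are $n=N$ copies of $P_i$. Since $1-R_M(1)=\int g\,d\mu_i$, the error is at least $0.9e^{-t}$.

*Case $n>1/\rho$.* Use $J=\lceil1/\rho\rceil\le2N$ equally likely inputs with biases $x_1,\dots,x_J$. A seed consists of $J$ independent votes, one for each input. Every population statistic is then an average of $J$ independent bounded variables, so Assumption 2 holds. The data can be simulated from the $J\times m$ table of votes.

Draw the biases independently from $\mu_i$. The rows of the table are then $J$ copies of $P_i$. The accuracy $J^{-1}\sum_jg(x_j)$ differs from $\int g\,d\mu_i$ by at most $1/(2\sqrt J)$ in expectation. The minimax error is therefore at least $0.9e^{-t}-1/(2\sqrt J)$. This suffices when $e^{-t}\ge J^{-1/2}$.

Otherwise, compare the model in which all biases equal $x_0=1/(4\sqrt{MJ})$ with the model in which all equal $-x_0$. The relative entropy between the two tables is at most

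$$4mJx_0^2/(1-x_0^2)<1/2.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For $|x|\le1/\sqrt M$, Stirling's formula gives

$$g'(x)=\frac M2\Pr\big(\mathrm{Bin}(M-1,(1+x)/2)=\lceil M/2\rceil-1\big)\ge c\sqrt M .$$

The two accuracies thus differ by at least $c/\sqrt J$. The error is at least $c/\sqrt J\ge ce^{-t}$. $\square$

## B PROOF OF THEOREM 3

We use the following theorem of Sherstov (2022). For every $\gamma>0$ and all $r$, there is a DNF formula $f:\{0,1\}^r\to\{0,1\}$ with $r^{O_\gamma(1)}$ terms such that every real polynomial approximating $f$ pointwise within $1/3$ has degree $\Omega_\gamma(r^{1-\gamma})$.

Take $\gamma=\delta/2$ and $r=\lfloor M/(2\log M)\rfloor$. For large $M$, this degree exceeds $M^{1-\delta}\ge m$. By duality, there are laws $\mu_0,\mu_1$ on $\{0,1\}^r$ that agree on all polynomials of degree at most $m$, while their means of $f$ differ by more than $2/3$.

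Let $f$ have $s$ terms. Use $K=2s+1$ classes, and let the true label always be $s+1$. On input $x\in\{0,1\}^r$, a member privately picks a uniform coordinate $i$. It sets $v_j=1$ if the value $x_i$ falsifies term $j$, and $v_j=0$ otherwise. Its output is the probability vector

$$\frac1{4(s+1)}\,(4-v_1,\ \dots,\ 4-v_s,\ 4,\ v_1,\ \dots,\ v_s).$$

The ensemble is wrong exactly when some term is falsified by none of its members. All coordinates are inspected except with probability at most $re^{-M/r}\le1/M$. The error probability on $x$ is therefore within $1/M$ of $f(x)$. The values of $R_M(1)$ under $\mu_0$ and $\mu_1$ differ by at least $2/3-2/M$, which is at least $1/2$ for large $M$.

The probability of any output of one member is an affine function of $x$. The law of $m$ outputs thus has degree at most $m$ in $x$, and it is the same under $\mu_0$ and $\mu_1$. The seed variance is zero, and the forecaster sees identically distributed data in the two models for every $n$. Its expected error is at least $1/4$ in one of them. $\square$
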